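\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Hel}{D_{\mathrm H}^2}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\ch}{\widehat{c}}
\newcommand{\Ot}{\widetilde{O}}

\title{Rehearsing in Every Context: A Universal Reduction from\\ Contextual Interactive Learning to Offline Estimation}
\author{Claude}
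\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchi-Levi and Xu reduced stochastic contextual bandits to offline regression and asked which other learning problems admit such a reduction. We give one reduction for all interactive problems with i.i.d.\ contexts, and we determine its cost. It takes any algorithm for the problem without contexts and any offline density estimator with squared Hellinger error $\beta/n$. In $\Ot(\beta N/\delta)$ rounds it fits a model on which the algorithm's $N$-step transcript is within squared Hellinger distance $\delta$ of the real one, on average over contexts, although no context need ever repeat. If the algorithm has regret $R(N)$ with $B(N)$ batches, we obtain contextual regret
\[
\Ot\Bigl(\min_{N\le T}\bigl\{TR(N)/N+\beta R(N)+\beta\sqrt{NB(N)}\bigr\}\Bigr),
\]
and we prove a matching lower bound for black-box reductions. This gives $\sqrt T$ regret for contextual linear MDPs and undercomplete POMDPs. For a fully adaptive algorithm with $\sqrt N$ regret the tight rate is $T^{2/3}$, and offline oracles are strictly weaker than online ones even when contexts are i.i.d.
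\end{abstract}

\section{Introduction}

Many learning problems are both interactive and contextual. A clinic chooses a multi-stage treatment plan for each patient, a tutoring system chooses a teaching policy for each student, and a laboratory chooses an experiment for each specimen. The learner has to explore, and it also has to generalize, because it meets each context only once.

For $K$-armed bandits, Simchi-Levi and Xu (2022) showed that generalization can be left entirely to supervised learning. Their algorithm \texttt{FALCON} attains the optimal regret with a few calls to an \emph{offline} regression oracle, which only has to be accurate on i.i.d.\ data. They closed by asking whether other learning settings admit similar reductions.

The answers so far have come one setting at a time, each with its own exploration rule and analysis. The general theories need either an \emph{online} estimator, which must cope with adaptively chosen data, or an enumeration of the model class. Meanwhile, good algorithms are known for a great many interactive problems \emph{without} contexts. It would be far better to reuse them.

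\subsection{Our Contributions}

We study the following question: \emph{can every interactive learning algorithm be made contextual by offline estimation alone, and at what cost?} We call the given algorithm the \emph{base algorithm}. Suppose the oracle has error $\beta/n$ on $n$ samples. For maximum likelihood over a finite class $\cM$, $\beta$ is about $\log|\cM|$.

\textbf{A universal simulation (Theorem~\ref{thm:sim}).} Let the base algorithm take $N$ actions. Its feedback, its goal and its adaptivity are arbitrary. Our algorithm \texttt{REHEARSE} uses $\Ot(\beta N/\delta)$ rounds and returns a model on which the base algorithm behaves as it would in reality, up to error $\delta$. In effect, $T$ contexts seen once each can be treated as if every context had been seen about $T/\beta$ times. In particular, adding contexts multiplies the sample complexity of finding a near-optimal action by only $\Ot(\beta)$, apart from an additive $\Ot(\beta/\varepsilon^2)$ (Corollary~\ref{cor:pac}).

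\textbf{The cost in regret (Theorems~\ref{thm:reg} and~\ref{thm:low}).} If the base algorithm has regret $R(N)$ and uses $B(N)$ batches, then \texttt{REHEARSE+} makes $\Ot(B(N))$ oracle calls and has regret
\begin{equation}\label{eq:main}
\Ot\Bigl(\frac TN\,R(N)+\beta R(N)+\beta\sqrt{N B(N)}\Bigr)
\end{equation}
for any chosen $N\le T$. With the best $N$, no black-box reduction improves on this by more than logarithmic factors. The last term is a price for adaptivity. It is negligible when $B(N)\le R(N)^2/N$.

\textbf{Offline oracles are weaker than online oracles (Corollary~\ref{cor:sep}).} \texttt{FALCON} suggests that the two kinds of oracle are interchangeable once contexts are i.i.d. This is false in general. On one problem, an online oracle gives regret $T^{1/3}$, while every black-box reduction to an equally accurate offline oracle has regret $\widetilde\Omega(T^{2/3})$.

\begin{table}[ht]
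\centering\small
\caption{Reductions from contextual interactive learning to estimation.}
\begin{tabular}{lll}
\toprule
Algorithm & Problems covered & Access to the model class\\
\midrule
\texttt{FALCON} (Simchi-Levi and Xu 2022) & $K$-armed bandits & offline oracle\\
\texttt{LOLIPOP} (Qian et al.\ 2024) & tabular MDPs & offline oracle\\
\texttt{OE2D} (Qin and Zhang 2026) & bandits with good coverage & offline oracle\\
Balagopalan et al.\ (2026) & finite partial monitoring & offline oracle\\
\texttt{E2D} (Foster et al.\ 2021) & general & online oracle\\
\texttt{E2D.Off} (Foster et al.\ 2024) & general & offline oracle and enumeration\\
\texttt{REHEARSE}, \texttt{REHEARSE+} & \textbf{general} & \textbf{offline oracle}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Learning Model}\label{sec:model}

Let $\cX$, $\cA$ and $\cO$ be finite sets of contexts, actions and observations. Our reductions do not depend on their sizes. A \emph{model} $M$ assigns a distribution $M(x,a)$ on $\cO$ to every pair $(x,a)$. In round $t$, the learner chooses an action selection kernel $p_t$ on the basis of the past. Then $x_t\sim\cD$ and $a_t\sim p_t(\cdot\mid x_t)$ are drawn, and the learner sees $x_t$, $a_t$ and $o_t\sim M^*(x_t,a_t)$. Both $\cD$ and $M^*$ are unknown. This is the contextual version of the framework of Foster et al.\ (2021). In reinforcement learning, an action is a policy and an observation is a trajectory.

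When the problem has a reward, it is a known function $r(o)\in[0,1]$ of the observation. We write $f_M(x,a)=\E_{o\sim M(x,a)}r(o)$, $f^*=f_{M^*}$, and
\[
\gap(x,a)=\max_{a'}f^*(x,a')-f^*(x,a),\qquad \Reg(p)=\E_{x\sim\cD,\,a\sim p(\cdot\mid x)}\,\gap(x,a).
\]
The \emph{regret} after $T$ rounds is $\sum_{t\le T}\Reg(p_t)$. Let $\Hel(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$.

\begin{assumption}[Offline oracle]\label{as:oracle}
There is a known $\beta\ge1$ such that the following holds for every kernel $p$ and every sample size $n$ that the learner uses. Given $n$ i.i.d.\ triples $(x,a,o)$ collected with $p$, the oracle returns a model $\Mh$ that, with probability at least $1-\zeta$, satisfies
\begin{equation}\label{eq:acc}
n\cdot\E_{x\sim\cD,\,a\sim p(\cdot\mid x)}\,\Hel\bigl(\Mh(x,a),M^*(x,a)\bigr)\le\beta .
\end{equation}
\end{assumption}

We call such an answer \emph{accurate}. Our upper bounds hold deterministically when all answers are accurate. For $q$ calls this has probability at least $1-q\zeta$. Maximum likelihood over a finite class $\cM\ni M^*$ gives $\beta=O(\log(|\cM|/\zeta))$; see Agarwal et al.\ (2020). For an estimator with a general rate $\mathcal E(n)$, take $\beta=\max_{n\le T}n\mathcal E(n)$. The oracle may be improper, and we never look at its class.

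A \emph{base algorithm} interacts repeatedly with the single environment $M^*(x,\cdot)$. It may be told $x$, and it may use a random seed from a finite set. In each \emph{batch} it chooses a list of actions, of any length, and then receives independent observations for them. A fully adaptive algorithm uses batches of length one. The base algorithm may know the structure of a single environment, for example that it is a linear MDP. It knows nothing about how different contexts are related.

\subsection{Related Work}

\textbf{Offline oracles for particular problems.} \texttt{FALCON} combines the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020) with an analysis inspired by Agarwal et al.\ (2014). Xu and Zeevi (2020) and Qin and Zhang (2026) treat structured action sets through coverage conditions, and Balagopalan et al.\ (2026) do so for partial monitoring. Qian et al.\ (2024) reduce tabular contextual MDPs to the oracle of Assumption~\ref{as:oracle}, and Hu et al.\ (2026) study few oracle calls in model-based reinforcement learning. None of these reductions takes a base algorithm as input. Hanna et al.\ (2023) do take one, for rewards that are linear with a parameter shared by all contexts.

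\textbf{General frameworks.} Foster et al.\ (2021) reduce general decision making to online density estimation. Foster et al.\ (2024) convert offline estimators into online ones by averaging over a version space in $\cM$, which requires the class explicitly and costs a factor $\log|\cM|$. Their hardness result, like that of Hazan and Koren (2016), concerns adversarial inputs. Our lower bound has i.i.d.\ contexts, and the learner chooses the actions.

\textbf{Ideas that we borrow.} Running an algorithm on a reference model and comparing transcripts is a standard device in lower bounds (e.g., Foster et al.\ 2021). We use it to design an algorithm. Exploring at the boundary of what is known goes back to Kearns and Singh (2002), and refitting a simulator on the data it asks for appears in Ross and Bagnell (2012). Recovering from errors, so that they cost time but do not accumulate, is the theme of interactive coding (Schulman 1996). Lemma~\ref{lem:stop} is a stopped form of Hellinger subadditivity (Jayram 2009), and the dyadic blocks follow Bentley and Saxe (1980).

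\subsection{Technical Challenges and Our Approach}

We cannot run the base algorithm in the real world, because a context does not stay for a second action. We can only run it on a fitted model, which we call a \emph{rehearsal}. This raises three difficulties.

\textbf{Errors accumulate.} We must know the outcome of one step before we know which data to collect for the next. If the $N$ steps are fitted in turn, each needs error $\delta/N$, and the total cost is $\beta N^2/\delta$. The base algorithm has no robustness, so one wrong observation can derail it.

\textbf{Errors are invisible.} The oracle is accurate only on average over contexts. We cannot tell which rehearsals have gone wrong, and they may be different ones after each call.

\textbf{Derailed rehearsals are expensive.} They can ask for long batches of bad actions. We cannot simply forbid bad actions, because a correct rehearsal needs some of them.

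\textbf{Our resolution.} In each epoch we restart the rehearsal with the current fits, stop it at the first point where it lacks data, and collect data there. An error then delays a small fraction of the rehearsals by one epoch, and we never need to know which ones. For regret, we also limit how quickly data is collected for a batch that looks expensive.

\subsection{Organization and Notations}

Section~\ref{sec:alg} gives the simulation and Section~\ref{sec:reg} treats regret. Section~\ref{sec:analysis} explains the analysis, and Section~\ref{sec:end} concludes. Complete proofs are in the appendix. The notation $\Ot(\cdot)$ hides logarithmic factors; in Theorem~\ref{thm:reg} these depend only on $T\ge2$. We use three standard facts. First, $\Hel$ is subadditive over product distributions. Second, $|\E_P\phi-\E_Q\phi|^2\le2\Hel(P,Q)$ when $0\le\phi\le1$. Third, for every event $E$,
\begin{equation}\label{eq:event}
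P(E)\le2Q(E)+4\Hel(P,Q).
\end{equation}

\section{Algorithm and Guarantees}\label{sec:alg}

\subsection{The Algorithm}

Fix a context $x$. The possible runs of the base algorithm form a finite forest whose roots are the seeds. An internal node $u$ carries the next batch $a_1(u),\dots,a_{|u|}(u)$ and has one child for each vector of observations. A path from a root to a leaf is a complete \emph{transcript}. Given an integer $m$, we cut each batch into as few consecutive pieces as possible so that $|u|\le m$. A \emph{simulator} chooses a model at each internal node and draws that node's observations from it. Every quantity attached to a node depends on $x$, which we suppress.

The algorithm runs for $S$ epochs, where $S$ is a power of two. Put $\ell=1+\log_2S$. A \emph{dyadic block} is a set of the form $\{(i-1)2^k+1,\dots,i2^k\}$. The binary expansion of $s-1$ partitions $\{1,\dots,s-1\}$ into at most $\ell$ dyadic blocks. Call this partition $\mathcal I_s$.

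\begin{algorithm}[ht]
\caption{\texttt{REHEARSE}}\label{alg:one}
\textbf{input} base algorithm, integers $m$ and $w$, a power of two $S$, a default kernel $b$
\begin{algorithmic}[1]
\FOR{epoch $s=1,\dots,S$}
\STATE Let $\Lambda_s(u)=\sum_{i<s}q_i(u)$. At node $u$, \emph{simulator $s$} uses the model $\Mh_I$ of the block $I\in\mathcal I_s$ that maximizes $\sum_{i\in I}q_i(u)$. (Break ties by a fixed rule, and use any model if $s=1$.) Let $P_s(u)$ be the probability of reaching $u$ under simulator $s$.
\STATE The \emph{frontier node} of a path is its first node $u$ that is a leaf or has $\Lambda_s(u)<P_s(u)$. Set $q_s(u)=P_s(u)$ at internal frontier nodes, and $q_s(u)=0$ elsewhere.\label{line:q}
\STATE Define $p_s(\cdot\mid x)$ as follows. Run the base algorithm on simulator $s$ up to the frontier node $u$. If $u$ is internal, then with probability $|u|q_s(u)/(mP_s(u))$ choose a uniformly random action of its batch. In all other cases draw from $b(\cdot\mid x)$.
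\FOR{each dyadic block $I$ whose last element is $s$}
\STATE Play $\frac1{|I|}\sum_{i\in I}p_i$ for $wm|I|$ rounds. Send these rounds to the \textbf{offline oracle} and obtain $\Mh_I$.
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\Mh=\Mh_{\{1,\dots,S\}}$.
\end{algorithmic}
\end{algorithm}

The weight $\Lambda_s(u)$ records how much data has been requested for $u$. A rehearsal passes through $u$ only if this weight is at least the probability of arriving there. Every oracle call receives a fresh, unweighted i.i.d.\ sample.

\subsection{Theoretical Guarantees}

\begin{theorem}[Universal simulation]\label{thm:sim}
Suppose the base algorithm always takes at most $N$ actions in at most $B\le N$ batches, and let $\delta\in(0,1]$. Take $m=\lceil N/B\rceil$, the least power of two $S\ge16B$, $w=\lceil168\ell^2\beta/\delta\rceil$, and any $b$. Then Algorithm~\ref{alg:one} uses $O(\beta N\log^3(2B)/\delta)$ rounds and fewer than $64B$ oracle calls. If all answers are accurate, then
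\[
\E_{x\sim\cD}\,\Hel\bigl(\text{law of the transcript on }\Mh(x,\cdot),\ \text{law of the transcript on }M^*(x,\cdot)\bigr)\le\delta .
\]
\end{theorem}

The theorem does not mention rewards. Suppose the base algorithm solves some task with failure probability $\delta$ in every environment $M^*(x,\cdot)$. By \eqref{eq:event}, running it on $\Mh(x,\cdot)$ solves the task for a fresh context with failure probability at most $6\delta$, with no further interaction. The task could be identifying a causal graph, testing a hypothesis, or finding an equilibrium of a Markov game.

\textbf{Statistical optimality.} For small $\delta$, the factor $\beta N/\delta$ cannot be improved using \eqref{eq:acc} alone. Take a single action and a very large $\cX$. Let the observation be Bernoulli$(1/N)$ on a hidden random set of contexts of mass $10\delta$, and zero elsewhere. Then $N$ pulls distinguish the two kinds of context with constant probability. Yet the model ``always zero'' is an accurate answer for the first $\beta N/(10\delta)$ rounds.

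For reward maximization, the factor $1/\delta$ can be removed by falling back on coarser runs.

\begin{corollary}[Sample complexity]\label{cor:pac}
Let $\varepsilon\in(0,1)$. Suppose that for each $\eta\in[\varepsilon,1]$ there is a base algorithm that takes at most $N(\eta)$ actions and, in every context, outputs an action of gap at most $\eta$ with probability at least $2/3$. Suppose $\eta N(\eta)$ is nonincreasing. Then with accurate answers, $\Ot(\beta N(\varepsilon)+\beta/\varepsilon^2)$ rounds suffice to find a kernel $p$ with $\Reg(p)=O(\varepsilon)$.
\end{corollary}

There is no restriction on adaptivity here. The corollary applies, for example, to the algorithms of Uehara et al.\ (2022) for low-rank MDPs and of Liu et al.\ (2022) for weakly revealing POMDPs.

\textbf{Computational efficiency.} The forest is never built. To sample from $p_s(\cdot\mid x)$, walk down one path. For each $i\le s$, carry $P_i(u)$ and a flag saying whether frontier $i$ has been passed. At each node, compute $\Lambda_i(u)$, the model of simulator $i$, and $q_i(u)$ in the order $i=1,\dots,s$. A round thus needs one partial run of the base algorithm, and $O(BN)$ samples and likelihood evaluations from fitted models.

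\section{Regret Minimization}\label{sec:reg}

\begin{assumption}[Base algorithms]\label{as:base}
For each $n\le T$ there is a base algorithm $\Alg_n$ that takes exactly $n$ actions. On every $M^*(x,\cdot)$, the expected sum of their gaps is at most $R(n)$ and the expected number of batches is at most $B(n)$. Here $R(1)\ge1$ and $1\le B(n)\le n$. The functions $R(n)/\sqrt n$ and $B(n)$ are nondecreasing, and $R(n)/n$ is nonincreasing.
\end{assumption}

We call $(R,B)$ a \emph{profile}. The choice $B(n)=n$ is always allowed. An algorithm that changes its action at most $k$ times can be run in $(k+1)\lceil\log_2(n+1)\rceil$ batches with at most twice the regret. To do so, serve each stretch of a repeated action with batches of sizes $1,2,4,\dots$, discard leftover observations, and stop after $n$ actions.

\subsection{Algorithm and Guarantees}

A \emph{throttled rehearsal} of $\Alg_n$, with default kernel $b$ and parameter $w$, is the following variant of Algorithm~\ref{alg:one}. Take
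\[
m=\lceil n/B(n)\rceil,\qquad \rho=\sqrt m+R(n)/B(n),
\]
and let $S$ be the least power of two that is at least $32B(n)(\log_2m+9)$. First play $b$ for $wm$ rounds, obtain a model $M_0$ from the oracle, and put $v(x)=\E_{a\sim b(\cdot\mid x)}f_{M_0}(x,a)$. If simulator $s$ uses the model $M$ at node $u$, the \emph{predicted cost} of $u$ is
\[
\ch_s(u)=\sum_{i\le|u|}\bigl(v(x)-f_M(x,a_i(u))\bigr).
\]
At internal frontier nodes, replace the rule in line~\ref{line:q} by
\begin{equation}\label{eq:throttle}
q_s(u)=\max\Bigl\{\frac{P_s(u)}m,\ \min\Bigl\{\Lambda_s(u),\ \frac{\rho\,P_s(u)}{\max\{\rho,\ch_s(u)\}}\Bigr\}\Bigr\}.
\end{equation}
Note that $q_s(u)\le P_s(u)$. The weight of a node starts small and doubles, unless the predicted cost of doubling exceeds the allowance $\rho P_s(u)$.

We also use \texttt{FALCON} as a subroutine. Given kernels $\pi_0,\dots,\pi_j$ and a budget $n$, the procedure \texttt{Select} draws $n_0$ candidate actions from each $\pi_i(\cdot\mid x)$ in every round. It runs \texttt{FALCON} for fewer than $2n$ rounds, with the positions in this list as arms, and returns its last kernel. Appendix~\ref{app:select} gives the details. Here $n_0=\lceil8\ln T\rceil$.

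\begin{algorithm}[ht]
\caption{\texttt{REHEARSE+}}\label{alg:two}
\textbf{input} horizon $T$, a power of two $N=2^J\le T$, base algorithms with profile $(R,B)$
\begin{algorithmic}[1]
\FOR{phase $j=0,\dots,J$, stopping after round $T$}
\STATE Let $N_j=2^j$ and $w_j=\lceil TR(N)/(NR(N_j))\rceil$.
\STATE Let $b_j$ be the output of \texttt{Select} on $\pi_0,\dots,\pi_{j-1}$ with budget $w_jN_j$. (The kernel $b_0$ is arbitrary.)
\STATE Run a throttled rehearsal of $\Alg_{N_j}$ with default $b_j$ and parameter $w_j$, and obtain $\Mh$.
\STATE Let $\pi_j(\cdot\mid x)$ be the law of a uniformly random action from a run of $\Alg_{N_j}$ on $\Mh(x,\cdot)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

During phase $j$ we regard the candidate list as part of the context, so that $v$ is an explicit sum over the list. A round then needs $\Ot(1)$ runs of base algorithms, and $\Ot(NB(N))$ samples, likelihoods and mean rewards from fitted models.

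\begin{theorem}\label{thm:reg}
Under Assumption~\ref{as:base}, take any $N\le T$ and run Algorithm~\ref{alg:two} with $N$ rounded down to a power of two. It makes $O(B(N)\log^2T)$ oracle calls. If all answers are accurate, its regret is
\[
\Ot\Bigl(\frac TN\,R(N)+\beta R(N)+\beta\sqrt{NB(N)}\Bigr).
\]
\end{theorem}

Suppose $R(n)=C\sqrt n$ and $B(n)\le B$. Optimizing over $N$ gives regret
\begin{equation}\label{eq:root}
\Ot\Bigl(\sqrt{C(C+\sqrt B)\,\beta T}\Bigr),
\end{equation}
which is $\Ot(C\sqrt{\beta T})$ whenever $B\le C^2$.

\begin{example}[$K$-armed bandits]
Batched elimination has $C=\Ot(\sqrt K)$ and $B=O(\log T)$ (Gao et al.\ 2019). If we replace a reward $r$ by a Bernoulli$(1/4+r/2)$ variable, a regression oracle becomes a density oracle. So \eqref{eq:root} recovers the rate $\sqrt{K\beta T}$ of \texttt{FALCON} up to logarithms.
\end{example}

\begin{example}[Contextual linear MDPs]
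Let each context be a linear MDP of dimension $d$ and horizon $H$, with known features and with returns divided by $H$. Its transitions and rewards may depend on the context in any way that the oracle can estimate. The rarely switching algorithm of Wang et al.\ (2021) has $C=\Ot(H\sqrt{d^3})$ and makes $\Ot(dH)$ switches. We obtain regret $\Ot(H\sqrt{d^3\beta T})$ with $\Ot(dH)$ oracle calls.
\end{example}

\begin{example}[Contextual POMDPs and beyond]
Xiong et al.\ (2023) obtain $\Ot(\sqrt n)$ regret with polylogarithmically many switches, up to problem parameters, for their eluder-condition classes. These include undercomplete POMDPs, linear mixture MDPs, and MDPs of low $D_\Delta$-type Bellman eluder dimension. By \eqref{eq:root}, the contextual version of each has regret $\Ot(\sqrt{\beta T})$ with polylogarithmically many oracle calls, up to the parameters of a single environment.
\end{example}

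To our knowledge, the guarantees in the last two examples are new.

\subsection{The Price of Adaptivity}

A \emph{black-box reduction} may know $\cD$, $\beta$, $T$, the base algorithms, and a class $\cG$ that contains every $M^*(x,\cdot)$. It sees its own data and has unlimited computation. At any time it may submit any set $I$ of past rounds and receive a model $\Mh$ with
\begin{equation}\label{eq:bb}
\sum_{t\in I}\E_{x\sim\cD,\,a\sim p_t(\cdot\mid x)}\,\Hel\bigl(\Mh(x,a),M^*(x,a)\bigr)\le\beta .
\end{equation}
It must work for all answers satisfying \eqref{eq:bb}, and it has no other access to the oracle's class. When all rounds in $I$ use the same kernel, \eqref{eq:bb} is \eqref{eq:acc}. Our algorithms are therefore black-box reductions.

\begin{theorem}\label{thm:low}
Let $(R,B)$ be a profile, $\beta\ge1$ and $L=\lceil\log_2(16T)\rceil$. Let $N\le T$ satisfy $R(N)\le N$ and $B(N)\ge2L+3$. There are a class $\cG$, base algorithms with profile $(R,B)$ on $\cG$, and a context distribution with the following property. For every black-box reduction, some $M^*$ and some oracle satisfying \eqref{eq:bb} force expected regret
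\[
\Omega\Bigl(\min\Bigl\{\frac TN\,R(N),\ \beta R(N)+\frac{\beta\sqrt{NB(N)}}{L}\Bigr\}\Bigr).
\]
The number of oracle calls is unrestricted, and every answer has $\Mh(x,\cdot)\in\cG$ for all $x$.
\end{theorem}

To compare the two theorems, let $N^*$ be the least $N$ with $\beta R(N)+\beta\sqrt{NB(N)}\ge TR(N)/N$, and let $U=TR(N^*)/N^*$. Theorem~\ref{thm:low} at $N^*$ gives $\Omega(U/\log T)$, and Theorem~\ref{thm:reg} at $N^*-1$ gives $\Ot(U)$. The two side conditions say only that $U\le T$ and that the profile allows logarithmically many batches. For instance, if $R(n)=\sqrt n$ and $B(n)=n^\lambda$ with $0<\lambda\le1$, then for fixed $\beta$ the optimal regret is
\[
\widetilde\Theta\bigl(T^{\frac{1+\lambda}{2+\lambda}}\bigr).
\]
The exponent rises from $1/2$ to $2/3$ as the base algorithm becomes fully adaptive.

An \emph{online oracle} with parameter $\beta$ announces a model $\Mh_t$ before each round and guarantees $\E\sum_{t\le T}\Hel(\Mh_t(x_t,a_t),M^*(x_t,a_t))\le\beta$.

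\begin{corollary}\label{cor:sep}
Suppose $(T/\beta)^{2/3}\ge2L+3$. There is a class $\cG$ with single-context regret at most $\sqrt n$ at every horizon $n$ such that, with i.i.d.\ contexts, every black-box reduction to an offline oracle has worst-case expected regret $\Omega(\beta^{1/3}T^{2/3}/\log T)$, while any online oracle with parameter $\beta$ yields expected regret $O(\beta^{2/3}T^{1/3})$.
\end{corollary}

\subsection{Discussion}

\textbf{Losses need not be observed.} The throttle uses observed rewards. Without it, we still obtain the fully adaptive case of \eqref{eq:main}.

\begin{proposition}\label{prop:unobs}
Let $\gap:\cX\times\cA\to[0,1]$ be an arbitrary unknown loss. Suppose a base algorithm takes exactly $N\le T$ actions and has expected total loss at most $R$ in every context. Then there is a black-box reduction with regret $\Ot(TR/N+\beta N)$.
\end{proposition}

\textbf{What is not claimed.} Our bounds are optimal for each profile, and a particular problem may allow better ones. For locally observable partial monitoring, Balagopalan et al.\ (2026) obtain $\sqrt T$, while Proposition~\ref{prop:unobs} gives $T^{2/3}$. We also lose logarithmic factors, and we do not match the $O(\log\log T)$ oracle calls of \texttt{FALCON}. Finally, Theorem~\ref{thm:low} does not apply to learners that enumerate $\cM$, such as that of Foster et al.\ (2024).

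\section{Analysis}\label{sec:analysis}

\subsection{The True Run and the Rehearsal}

Fix a context. Let $P(u)$ be the probability that the base algorithm would reach $u$ if it could interact with $M^*(x,\cdot)$. This \emph{true run} never takes place, but its law does not change from epoch to epoch, so we measure progress along its paths.

Before the frontier we have $P_s\le\Lambda_s$, so the rehearsal only uses the fitted models where they have data. It follows that $P_s$ and $P$ agree within a factor of two up to the frontier, except on a set of paths of probability $\Ot(\beta/w)$. This bound does not grow with the depth of the frontier, and it does not depend on the errors of earlier rehearsals.

\subsection{Key Idea: Errors Only Cause Delay}

Now follow one true path. Whenever $P_s$ and $P$ agree along it, its frontier node $u$ gains weight at least $P(u)/2$. This can happen only four times at each node. So the path is fully covered unless the two laws disagree on it in half of all epochs. By Markov's inequality, this has probability $\Ot(\beta/w)$. The failure probability is thus an \emph{average} over epochs, where the step-by-step method has a \emph{sum}.

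\subsection{Where the Price of Adaptivity Comes From}

Correct rehearsals request at most four times the data of the true run, which costs $\Ot(wR(N))$. This is the first term of \eqref{eq:main}. In each epoch, derailed rehearsals account for about $\beta$ batches. The throttle holds the cost of each to about $\rho$, and there are $\Ot(B(N))$ epochs. This gives the other two terms.

The allowance $\rho$ cannot be much smaller than $\sqrt m$, because a batch of $m$ observations cannot detect a gap of $1/\sqrt m$. The lower bound turns this into an instance. Each context hides a chain of actions, and $m$ pulls of one link reveal the next. All along the chain, the oracle sends a new small group of contexts to decoys that are worse by about $1/\sqrt m$.

\section{Concluding Remarks}\label{sec:end}

With i.i.d.\ contexts, exploration and generalization can always be separated. An algorithm for one context handles the first, and an offline estimator handles the second. Adaptivity is free for sample complexity, and it costs $\beta\sqrt{NB(N)}$ in regret. Two questions remain. Can the optimal regret be characterized for each class $\cG$ with general feedback, and not only for each profile? And when the base algorithm is model-free, can density estimation be replaced by regression on value functions?

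\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Abe N, Long PM (1999) Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}.
\item Agarwal A, Hsu D, Kale S, Langford J, Li L, Schapire R (2014) Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}.
\item Agarwal A, Kakade S, Krishnamurthy A, Sun W (2020) FLAMBE: Structural complexity and representation learning of low rank MDPs. \emph{NeurIPS}.
\item Balagopalan K, Qin H, Jun KS, Zhang C (2026) Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804.
\item Bentley JL, Saxe JB (1980) Decomposable searching problems I. \emph{Journal of Algorithms} 1(4).
\item Foster DJ, Han Y, Qian J, Rakhlin A (2024) Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
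\item Foster DJ, Kakade SM, Qian J, Rakhlin A (2021) The statistical complexity of interactive decision making. arXiv:2112.13487.
\item Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\item Gao Z, Han Y, Ren Z, Zhou Z (2019) Batched multi-armed bandits problem. \emph{NeurIPS}.
\item Hanna OA, Yang LF, Fragouli C (2023) Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. \emph{COLT}.
\item Hazan E, Koren T (2016) The computational power of optimization in online learning. \emph{STOC}.
\item Hu H, Qian J, Simchi-Levi D (2026) Model-based reinforcement learning with double oracle efficiency in policy optimization and offline estimation. arXiv:2605.00393.
\item Jayram TS (2009) Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}.
\item Kearns M, Singh S (2002) Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49.
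\item Liu Q, Chung A, Szepesv\'ari C, Jin C (2022) When is partially observable reinforcement learning not scary? \emph{COLT}.
\item Qian J, Hu H, Simchi-Levi D (2024) Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. arXiv:2405.17796.
\item Qin H, Zhang C (2026) Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456.
\item Ross S, Bagnell JA (2012) Agnostic system identification for model-based reinforcement learning. \emph{ICML}.
\item Schulman LJ (1996) Coding for interactive communication. \emph{IEEE Transactions on Information Theory} 42(6).
\item Simchi-Levi D, Xu Y (2022) Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research} 47(3). arXiv:2003.12699.
\item Uehara M, Zhang X, Sun W (2022) Representation learning for online and offline RL in low-rank MDPs. \emph{ICLR}.
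\item Wang T, Zhou D, Gu Q (2021) Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. \emph{NeurIPS}.
\item Xiong N, Wang Z, Yang Z (2023) A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
\item Xu Y, Zeevi A (2020) Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.
\end{list}}

\appendix

\section{Proofs of the Upper Bounds}

Throughout this appendix all answers are accurate. Lemmas~\ref{lem:err}--\ref{lem:use} hold with or without the throttle.

\subsection{Definitions}

Define $\Lambda_{S+1}$ and simulator $S+1$ as in Algorithm~\ref{alg:one}. Since $\mathcal I_{S+1}$ has a single block, this simulator uses the returned model $\Mh$ at every node. If simulator $s$ uses the model $M$ at an internal node $u$, put
\[
h_s(u)=\sum_{i\le|u|}\Hel\bigl(M(x,a_i(u)),M^*(x,a_i(u))\bigr),\qquad e_s(x)=\sum_u\Lambda_s(u)h_s(u),
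\]
and let $\bar e=\frac1S\sum_{s=1}^Se_s$. Recall that $P$ is the law of the true run.

A node is \emph{$s$-faithful} if $P(u')/2\le P_s(u')\le2P(u')$ holds at that node and at all its ancestors. A path is \emph{covered} if $\Lambda_{S+1}(u)\ge P(u)/2$ at all its internal nodes. Two facts follow from the definition of the frontier.
\begin{itemize}
\item[(F1)] If the frontier node of a path in some epoch $s$ is an $s$-faithful leaf, then the path is covered.
\item[(F2)] An $s$-faithful internal frontier node $u$ of epoch $s$ satisfies $\Lambda_s(u)<2P(u)$.
\end{itemize}

\subsection{Per-Epoch Properties}

\begin{lemma}\label{lem:err}
For $1\le s\le S+1$, we have $\E_xe_s(x)\le\ell^2\beta/w$.
\end{lemma}
\begin{proof}
Let $q_I=\sum_{i\in I}q_i$, and define $h_I(u)$ like $h_s(u)$ but with the model $\Mh_I$. The kernel $p_i$ gives probability $q_i(u)/m$ to each position of the batch at $u$, and its default play only adds nonnegative terms to \eqref{eq:acc}. So \eqref{eq:acc} with $n=wm|I|$ gives $\E_x\sum_uq_I(u)h_I(u)\le\beta/w$. The block chosen at $u$ has $q_I(u)\ge\Lambda_s(u)/\ell$. Hence $e_s\le\ell\sum_{I\in\mathcal I_s}\sum_uq_I(u)h_I(u)$, and $|\mathcal I_s|\le\ell$.
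\end{proof}

\begin{lemma}\label{lem:stop}
Let $U$ be a set of $s$-faithful internal nodes that is closed under taking ancestors. Let $\partial U$ consist of the nodes outside $U$ whose strict ancestors all lie in $U$. Put $\epsilon=\sum_{u\in U}\min\{P(u),P_s(u)\}h_s(u)$. Then
\[
1-\sum_{u\in\partial U}\sqrt{P(u)P_s(u)}\le\sqrt2\,\epsilon
\qquad\text{and}\qquad
\sum_{\substack{u\in\partial U\\ u\text{ not }s\text{-faithful}}}\max\{P(u),P_s(u)\}\le34\,\epsilon .
\]
\end{lemma}
\begin{proof}
Write $\alpha(u)=\sqrt{P(u)P_s(u)}$. The values of $\alpha$ at the roots sum to one. By subadditivity, its values at the children of $u$ sum to at least $\alpha(u)(1-h_s(u))$. Telescoping gives $1-\sum_{\partial U}\alpha\le\sum_U\alpha h_s$. On $U$ we have $\alpha\le\sqrt2\min\{P,P_s\}$, which proves the first claim.

The set $\partial U$ meets every path exactly once, so $1-\sum_{\partial U}\alpha=\frac12\sum_{\partial U}(\sqrt P-\sqrt{P_s})^2$. At an unfaithful node of $\partial U$, the values $P$ and $P_s$ differ by more than a factor of two, because all its strict ancestors are faithful. Its term is therefore at least $\frac12(1-2^{-1/2})^2\max\{P,P_s\}\ge\max\{P,P_s\}/24$. Finally, $24\sqrt2<34$.
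\end{proof}

\begin{lemma}\label{lem:use}
For every context, the following hold.
\begin{itemize}
\item[(a)] Under both $P$ and $P_s$, the frontier node of epoch $s$ fails to be $s$-faithful with probability at most $34e_s$.
\item[(b)] Under $P$, the probability that the path is covered but its leaf is not $(S+1)$-faithful is at most $68e_{S+1}$.
\item[(c)] As laws on transcripts, $\Hel(P,P_{S+1})\le71e_{S+1}+\sqrt2\,P(\text{not covered})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $U$ be the set of $s$-faithful strict ancestors of frontier nodes. On $U$ we have $P_s\le\Lambda_s$, so $\epsilon\le e_s$. If the frontier node of a path is unfaithful, then the first unfaithful node of that path lies in $\partial U$. Apply Lemma~\ref{lem:stop}.

For (b) and (c), take $s=S+1$. Let $U$ be the set of faithful internal nodes such that $\Lambda_{S+1}\ge P/2$ at the node and at all its ancestors. Then $\epsilon\le2e_{S+1}$. On a covered path with an unfaithful leaf, the first unfaithful node lies in $\partial U$. This gives (b). Next, keeping only the leaves in $\partial U$,
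\[
\Hel(P,P_{S+1})\le\Bigl(1-\sum_{u\in\partial U}\alpha(u)\Bigr)+\sum_{u\in\partial U\text{ internal}}\alpha(u).
\]
The first term is at most $2\sqrt2e_{S+1}$. Unfaithful nodes contribute at most $68e_{S+1}$ to the second. A faithful internal node of $\partial U$ has $\alpha\le\sqrt2P$, and no path through it is covered. This gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

After cutting the batches, a path has at most $B+N/m\le2B$ internal nodes. Fix a path of positive $P$-probability. Suppose its frontier node $u$ in epoch $s$ is internal and $s$-faithful. Then $q_s(u)=P_s(u)\ge P(u)/2$. By (F2), this happens at most four times at each node, and so in at most $8B\le S/2$ epochs.

By (F1), an uncovered path must therefore have an unfaithful frontier node in at least $S/2$ epochs. Markov's inequality and Lemma~\ref{lem:use}(a) give $P(\text{not covered})\le68\bar e$. By Lemmas~\ref{lem:use}(c) and~\ref{lem:err},
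\[
\E_x\Hel(P,P_{S+1})\le(71+68\sqrt2)\,\ell^2\beta/w\le\delta .
\]
There are $2S-1<64B$ dyadic blocks, and each epoch lies in $\ell$ of them. So the number of rounds is $\ell Swm\le64\ell wN$. \qed

\subsection{Selecting Among Candidates}\label{app:select}

Call a kernel $\pi$ an \emph{$(\eta,\varphi)$-generator} if, outside a set of contexts of probability at most $\varphi$, it gives probability at least $1/8$ to the actions of gap at most $\eta$.

\begin{lemma}\label{lem:list}
Let $\pi_i$ be an $(\eta_i,\varphi_i)$-generator for $i=0,\dots,j$, and put $\eta_{-1}=1$. Draw $x\sim\cD$ and then $n_0$ independent candidates from each $\pi_i(\cdot\mid x)$. The expected gap $\bar g$ of the best candidate satisfies
\[
\bar g\le\eta_j+\sum_{i=0}^j\eta_{i-1}\varphi_i+(j+1)e^{-n_0/8}.
\]
\end{lemma}
\begin{proof}
Say that level $i$ fails if none of its candidates has gap at most $\eta_i$. This has probability at most $\varphi_i+e^{-n_0/8}$. Let $i$ be the last level that does not fail, with $i=-1$ if all fail. The best gap is at most $\min\{1,\eta_i\}$, and either $i=j$ or level $i+1$ fails.
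\end{proof}

We now specify \texttt{Select}. Let $K$ be the length of the list. Its epoch $i=0,1,\dots$ has $2^i$ rounds and uses $\gamma_i=\sqrt{K2^i/\beta}$. Let $\widehat f_0=0$, and let $\widehat f_{i+1}$ be the mean reward function of the oracle's answer on the data of epoch $i$. Let $\widehat g_i(k)$ be the gap of position $k$ within the list, according to $\widehat f_i$. In epoch $i$, every position except one greedy position is played with probability $\mu_i(k)=1/(K+\gamma_i\widehat g_i(k))$, and the greedy position gets the rest. With budget $n$, the procedure stops before epoch $\lceil\log_2n\rceil$ and returns the kernel of that epoch.

The next lemma is the guarantee of Simchi-Levi and Xu (2022), with the list as part of the context. We include a short proof.

\begin{lemma}\label{lem:falcon}
\texttt{Select} has regret $O(n\bar g+\sqrt{K\beta n})$. Its output $b$ satisfies $\Reg(b)\le\bar g+46\sqrt{K\beta/n}$.
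\end{lemma}
\begin{proof}
Fix a context and a list. Let $g(k)$ be the true gap of position $k$ within the list, and put $\xi_i=\max_k\{|\widehat f_i-f^*|(k)-g(k)/2\}\ge0$. Then
\[
g(k)/2-2\xi_i\le\widehat g_i(k)\le3g(k)/2+2\xi_i .
\]
Let $\epsilon_i=\sum_k\mu_i(k)(\widehat f_{i+1}-f^*)^2(k)$. By accuracy, $\E\epsilon_i\le2\beta/2^i=2K/\gamma_i^2$. Since $1/\mu_i(k)\le K+\gamma_i\widehat g_i(k)$ for every $k$,
\[
|\widehat f_{i+1}-f^*|(k)\le\sqrt{\epsilon_i/\mu_i(k)}\le\gamma_i\epsilon_i+\frac K{4\gamma_i}+\frac{\widehat g_i(k)}4 .
\]
Hence $\E\xi_{i+1}\le\frac12\E\xi_i+\frac94K/\gamma_i$. We have $\xi_0\le1\le K/\gamma_0$ and $\gamma_{i+1}=\sqrt2\gamma_i$, so induction gives $\E\xi_i\le11K/\gamma_i$. Also $\sum_k\mu_i(k)\widehat g_i(k)\le K/\gamma_i$. Therefore
\[
\E\sum_k\mu_i(k)g(k)\le2K/\gamma_i+4\E\xi_i\le46\sqrt{K\beta/2^i}.
\]
Adding $\bar g$ gives the second claim, and summing over epochs gives the first.
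\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Let $J=\lfloor\log_2(1/\varepsilon)\rfloor$ and $\eta_j=2^{J-j}\varepsilon$ for $0\le j\le J$. Apply Theorem~\ref{thm:sim} to the base algorithm for $\eta_j$, with $\delta_j=\varepsilon/((J+1)\eta_j)$. This takes $\Ot(\beta\eta_jN(\eta_j)/\varepsilon)\le\Ot(\beta N(\varepsilon))$ rounds.

Let $\pi_j(\cdot\mid x)$ be the law of that algorithm's output on the returned model. In a context with Hellinger error at most $1/12$, \eqref{eq:event} shows that $\pi_j$ succeeds with probability at least $1/6$. So $\pi_j$ is an $(\eta_j,12\delta_j)$-generator. With $n_0=\lceil8\ln((J+1)/\varepsilon)\rceil$, Lemma~\ref{lem:list} gives $\bar g\le26\varepsilon$. Apply Lemma~\ref{lem:falcon} with $n=\lceil K\beta/\varepsilon^2\rceil$.
\end{proof}

\subsection{Properties of a Throttled Rehearsal}

Consider a throttled rehearsal of $\Alg_n$, and write $R=R(n)$ and $B=B(n)$. Put
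\[
c(u)=\sum_{i\le|u|}\gap(x,a_i(u)),\quad g_b=\E_{a\sim b(\cdot\mid x)}\gap(x,a),\quad e_0=m\,\E_{a\sim b(\cdot\mid x)}\Hel\bigl(M_0(x,a),M^*(x,a)\bigr).
\]
Then $\sum_uP(u)c(u)\le R$ and $\E_xe_0\le\beta/w$. The number $v(x)$ is within $\sqrt{2e_0/m}$ of $\max_af^*(x,a)-g_b$. By Cauchy--Schwarz, the absolute reward errors of simulator $s$ over the batch at $u$ sum to at most $\sqrt{2mh_s(u)}$. Therefore
\begin{align}
c(u)&\le\ch_s(u)+mg_b+\sqrt{2me_0}+\sqrt{2mh_s(u)},\label{eq:c1}\\
\ch_s(u)&\le c(u)+\sqrt{2me_0}+\sqrt{2mh_s(u)}.\label{eq:c2}
\end{align}

\begin{lemma}[Cost]\label{lem:cost}
The regret of the rehearsal is $\Ot\bigl(wR+\beta R+\beta\sqrt{nB}+wn\Reg(b)\bigr)$.
\end{lemma}
\begin{proof}
The regret equals $wm\Reg(b)+\ell wm\sum_s\Reg(p_s)$, and
\[
m\Reg(p_s)\le\E_x\sum_uq_s(u)c(u)+m\Reg(b).
\]
Fix $x$, and first consider the terms in which $u$ is $s$-faithful. In the last epoch in which a given $u$ contributes such a term, $\Lambda_s(u)<2P(u)$ and $q_s(u)\le P_s(u)\le2P(u)$. So these terms sum, over all epochs, to at most $4\sum_uP(u)c(u)\le4R$.

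Now let $u$ be an unfaithful internal frontier node of epoch $s$. If $q_s(u)=P_s(u)/m$, then $q_s(u)c(u)\le P_s(u)\le\rho P_s(u)$. Otherwise $q_s(u)\le\min\{\Lambda_s(u),P_s(u)\}$ and $q_s(u)\ch_s(u)\le\rho P_s(u)$. Using \eqref{eq:c1} and $\sqrt{2z}\le\frac12+z$, we get in both cases
\[
q_s(u)c(u)\le P_s(u)\bigl(\rho+\sqrt m+mg_b+\sqrt m\,e_0\bigr)+\sqrt m\,\Lambda_s(u)h_s(u).
\]
By Lemma~\ref{lem:use}(a), these nodes have total $P_s$-probability at most $\min\{1,34e_s\}$. Since $\sqrt m\le\rho$, their terms sum to at most $69\rho e_s+\rho e_0+mg_b$. By Lemma~\ref{lem:err}, the regret is at most
\[
4\ell wR+70\ell^3S\rho\beta+(2\ell S+1)wm\Reg(b).
\]
Finally, $Sm=\Ot(n)$ and $S\rho=\Ot(\sqrt{nB}+R)$.
\end{proof}

\begin{lemma}[Progress]\label{lem:prog}
Let $\pi(\cdot\mid x)$ be the law of a uniformly random action from a run of $\Alg_n$ on the returned model. Then $\pi$ is a $(16R/n,\ 1088\ell^2\beta/w)$-generator.
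\end{lemma}
\begin{proof}
By Lemma~\ref{lem:err} and Markov's inequality, outside a set of contexts of the stated probability,
\begin{equation}\label{eq:good}
e_0\le1/32\qquad\text{and}\qquad196\bar e+68e_{S+1}\le1/4 .
\end{equation}
Fix such a context. Call an internal frontier node $u$ of epoch $s$ \emph{throttled} if $\Lambda_s(u)\ch_s(u)>\rho P_s(u)$. Call it \emph{misjudged} if, in addition, $\ch_s(u)>2c(u)$.

\emph{Misjudged nodes are rare.} Let $u$ be misjudged, and put $\theta=P_s(u)/\Lambda_s(u)>1$. By \eqref{eq:c2} and \eqref{eq:good},
\[
\rho\theta/2<\ch_s(u)/2<\ch_s(u)-c(u)\le\rho/4+\sqrt{2mh_s(u)} .
\]
So $h_s(u)\ge\rho^2\theta^2/(32m)\ge\theta/32$. If $u$ is also $s$-faithful, then $P(u)\le2P_s(u)\le64\Lambda_s(u)h_s(u)$. Say that epoch $s$ is \emph{lost} for a path if its frontier node is unfaithful or misjudged. By Lemma~\ref{lem:use}(a), this has $P$-probability at most $34e_s+64e_s=98e_s$.

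\emph{Other epochs make progress.} Fix a path of positive $P$-probability. Consider an epoch that is not lost and has an internal frontier node $u$.
\begin{itemize}
\item If $u$ is not throttled, then $q_s(u)=\max\{P_s(u)/m,\Lambda_s(u)\}$. So $\Lambda_{s+1}(u)\ge\max\{P(u)/(2m),2\Lambda_s(u)\}$. By (F2), this happens at most $\log_2m+4$ times at $u$.
\item If $u$ is throttled, then $\rho<\ch_s(u)\le2c(u)$ and $q_s(u)\ge\rho P_s(u)/\ch_s(u)\ge\rho P(u)/(4c(u))$. By (F2), this happens at most $8c(u)/\rho+1$ times at $u$.
\end{itemize}

Call a path \emph{typical} if it has at most $16B$ internal nodes and their costs $c(u)$ sum to at most $8R$. Under $P$ the expected number of internal nodes is at most $2B$, so $P(\text{typical})\ge3/4$. On a typical path, the two cases above account for at most
\[
16B(\log_2m+5)+64R/\rho\le16B(\log_2m+9)\le S/2
\]
epochs. By (F1), a typical path that is not covered loses at least $S/2$ epochs. This has $P$-probability at most $196\bar e$.

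By Lemma~\ref{lem:use}(b) and \eqref{eq:good}, the typical paths with an $(S+1)$-faithful leaf have $P$-probability at least $1/2$. So they have $P_{S+1}$-probability at least $1/4$. At least half of the $n$ actions on a typical path have gap at most $16R/n$.
\end{proof}

\subsection{Bounding the Regret}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Rounding $N$ down increases the claimed bound by a factor of at most $\sqrt2$, so assume $N=2^J$. The last phase alone is scheduled for at least $T$ rounds. Gaps are nonnegative, so it suffices to bound the regret of the whole schedule, with calls after round $T$ answered by $M^*$.

Appending a candidate list to the context changes neither \eqref{eq:acc} nor the gaps, and $\pi_j$ does not depend on the list. So Lemmas~\ref{lem:cost} and~\ref{lem:prog} apply in every phase.

Put $R_j=R(N_j)$, $r_j=R_j/N_j$, $U=Tr_J$ and $n_j=w_jN_j$. Since $U\ge R_J\ge R_j$, we have
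\[
U\le w_jR_j\le2U\qquad\text{and}\qquad n_j\le2U/r_j\le2T .
\]
Assumption~\ref{as:base} also gives $r_0\ge1$ and $r_{j-1}\le\sqrt2r_j$. By Lemma~\ref{lem:prog}, $\pi_i$ is a $(16r_i,\varphi_i)$-generator with
\[
r_i\varphi_i=\Ot\Bigl(\frac{\beta R_i^2}{N_iU}\Bigr)\le\Ot\Bigl(\frac{\beta R_J^2}{NU}\Bigr)=\Ot\Bigl(\frac{\beta R_J}T\Bigr).
\]
By Lemma~\ref{lem:list}, the list used in phase $j\ge1$ has $\bar g=\Ot(r_j+\beta R_J/T)$. Its length is $K=O(\log^2T)$. Moreover,
\[
2\sqrt{\beta T}\le T/\sqrt N+\beta\sqrt N\le U+\beta R_J .
\]
By Lemma~\ref{lem:falcon}, both the regret of \texttt{Select} and $n_j\Reg(b_j)$ are therefore $\Ot(U+\beta R_J)$. The latter bound also holds for $j=0$, because $\Reg(b_0)\le1\le r_0$.

Lemma~\ref{lem:cost} now bounds the regret of each phase by $\Ot(U+\beta R_J+\beta\sqrt{NB(N)})$. There are $O(\log T)$ phases, and each makes $O(B(N)\log T)$ oracle calls.
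\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unobs}]
Run Algorithm~\ref{alg:one} with $m=1$, $w=\lceil T/N\rceil$ and the least power of two $S\ge N$, and stop after round $T$. When the frontier node is a leaf, play a uniformly random action of its path. This changes only the default play, so Lemmas~\ref{lem:err} and~\ref{lem:use} still hold.

Fix a context and sum the expected loss of $p_s$ over epochs. As in Lemma~\ref{lem:cost}, faithful internal frontier nodes contribute at most $4R$ in total. In each epoch, faithful leaves contribute at most $2R/N$ and unfaithful nodes at most $34e_s$. So the regret is at most $\ell w(4R+2SR/N)+34\ell^3S\beta$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:low} and Corollary~\ref{cor:sep}}

\subsection{The Environments}

Put
\[
k=\Bigl\lfloor\frac{B(N)-1}2\Bigr\rfloor,\quad m=\Bigl\lfloor\frac N{2k}\Bigr\rfloor,\quad\Delta=\frac{R(N)}{8N},\quad\Delta'=\frac1{8\sqrt m},\quad\tau=\frac{\beta m}{16},\quad Z=16T+1 .
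\]
Then $k\ge L+1$, $m\ge1$ and $N/4\le km\le N/2$. The actions are arranged in levels $0,\dots,k$. Level $0$ has the single action $z_0$, and every other level has $Z$ actions.

A \emph{chain} $(z_0,\dots,z_k)$ has one action from each level. It defines an environment in which each action yields a Bernoulli reward and an independent signal.
\begin{itemize}
\item The mean reward is $\frac12$ at $z_k$, is $\frac12-\Delta$ at $z_0,\dots,z_{k-1}$, and is $\frac12-\Delta-\Delta'$ off the chain.
\item At $z_i$ the signal is $z_{i+1}$ with probability $1/m$ and is $\bot$ otherwise. Here $z_{k+1}$ is a special symbol $\top$. Off the chain the signal is $\bot$.
\end{itemize}
Let $\cG$ be the class of these environments. All means lie in $[\frac14,\frac12]$. So at any action below level $k$, any two environments are within $\Hel\le1/m+\Delta'^2\le2/m$.

For $n<N$, let $\Alg_n$ play $z_0$ in one batch. Its regret is $n\Delta\le R(n)$. For $n\ge N$, let it play the last known link in batches of size $m$ until the next link appears. Once it knows $z_k$, it plays $z_k$ in one final batch. It stops after $n$ actions. A batch reveals the next link with probability at least $1/2$. So the expected number of batches is at most $2k+1\le B(n)$, and the expected regret is at most $2km\Delta\le R(n)$.

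Let $\cD$ be uniform on a set $\cX$, which we will take very large. Give the contexts independent, uniformly random chains. It suffices to bound the regret on average over this choice.

\subsection{The Oracle}

The oracle runs the following process separately for each context $x$, with independent randomness. The \emph{mass} $W(a)$ of an action is the sum of $p_t(a\mid x)$ over past rounds. The total mass is at most $T$.

There are $G=\lfloor(k-1)/L\rfloor\ge k/(4L)$ stages. Stage $\sigma=0,\dots,G-1$ concerns levels $\sigma L,\dots,(\sigma+1)L$, which we index by $0,\dots,L$. When the stage starts, the true chain is known through index $0$, and $y_0$ denotes its action at that index. The oracle displays further actions $y_1,\dots,y_j$ one at a time. Put $W_i=W(y_i)+\dots+W(y_j)$, with $W_i=0$ for $i>j$.

Each stage has hidden variables, drawn in advance. With probability $1/2$ the stage is \emph{honest}, and it displays the true links. Otherwise it has a uniform index $\kappa\in\{0,\dots,L-1\}$ and an independent threshold $\Theta$ with $\Pr(\Theta\ge z)=\min\{1,\tau/z\}$. In this case $y_i$ is the true link for $i\le\kappa$. For $i>\kappa$ it is a \emph{decoy}, drawn uniformly from the other $Z-1$ actions of its level.

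Before each round, the oracle repeatedly applies the first applicable rule below, until none applies.
\begin{enumerate}
\item If $j=L$ and $W(y_L)\ge\tau$, the stage is \emph{completed}.
\item If the stage is dishonest and $W_\kappa>\Theta$, the stage is \emph{aborted}.
\item If $W(y_j)\ge\tau$, display $y_{j+1}$.
\end{enumerate}
When a stage is completed or aborted, its true links are revealed and the next stage starts. A context becomes \emph{solved}, and its whole chain is revealed, when its last stage ends or at the end of a round in which it is drawn.

We show the learner every step of these processes. Its \emph{view} consists of these steps, its data and its own random choices. The answer $\Mh$ to any call is a function of the view. At a solved context it is the truth. Elsewhere it is the environment whose chain consists of the known links, then $y_1,\dots,y_j$, and then an action of least mass at each remaining level.

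\begin{lemma}\label{lem:post}
Given the view at any step, the hidden variables and chains of different contexts are independent. In a running stage, let $W_i'$ be the value of $W_i$ when rule 2 was last tested (zero if it has not been), and let $\lambda_i=\min\{1,\tau/W_i'\}/(2L)$. Then
\[
\lambda_i\le\Pr(\text{dishonest and }\kappa=i\mid\text{view})\le2\lambda_i .
\]
The true links that are neither known nor displayed have conditional expected total mass at most $1/16$.
\end{lemma}
\begin{proof}
The prior is a product over contexts, and the kernels are determined by the view. So the likelihood of the view factors over contexts.

Given any values of a stage's hidden variables, its displayed actions are independent and uniform on their levels. They therefore carry no information about these variables. Masses only increase, so the view reveals only that the stage is honest or $\Theta\ge W'_\kappa$. This event has prior probability between $1/2$ and $1$. Its intersection with $\{\text{dishonest},\kappa=i\}$ has prior probability $\lambda_i$.

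Finally, given the view and the hidden variables, each remaining true link is uniform over at least $Z-1$ actions of its level. Their expected total mass is at most $T/(Z-1)$.
\end{proof}

\begin{lemma}\label{lem:valid}
With probability at least $1-T\exp(-|\cX|/(2T^2))$, all answers satisfy \eqref{eq:bb}.
\end{lemma}
\begin{proof}
It suffices to take $I$ to be the set of all past rounds. The left side of \eqref{eq:bb} is then the average over $x$ of
\[
Y_x=\sum_aW(a)\Hel\bigl(\Mh(x,a),M^*(x,a)\bigr)\in[0,T].
\]
At a solved context $Y_x=0$. At an unsolved one, no rule applies, and the two environments can differ only on the following actions.
\begin{itemize}
\item The last displayed action $y_j$. Its mass is less than $\tau$.
\item In a dishonest stage, $y_\kappa,\dots,y_j$. By Lemma~\ref{lem:post}, their conditional expected mass is at most $\sum_i2\lambda_iW_i\le\tau$.
\item The least-mass actions that fill the answer, and the remaining true links. Their conditional expected mass is at most $T/Z+1/16\le1/8$.
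\end{itemize}
The first two groups lie below level $k$. So $\E[Y_x\mid\text{view}]\le4\tau/m+1/8\le\beta/2$. Apply Hoeffding's inequality conditionally on the view, and take a union bound over rounds.
\end{proof}

If an answer would violate \eqref{eq:bb}, let the oracle answer $M^*$ from then on. This oracle is always valid. By Lemma~\ref{lem:valid}, the change in expected regret tends to zero as $|\cX|\to\infty$, uniformly over learners. We may therefore analyze the unmodified process.

\subsection{Bounding the Regret from Below}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The regret is the average over $x$ of $\sum_aW(a)\gap(x,a)$, with the final masses. Fix $x$. Take $|\cX|\ge8T$, so that $x$ is drawn in some round with probability at most $1/8$.

Suppose first that $x$ remains unsolved with probability at least $1/8$. On this event, the conditional expected mass of $z_k$ is at most $1/16$, and all other actions have gap at least $\Delta$. So $x$ contributes at least $T\Delta/16$ in expectation.

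Otherwise, with probability at least $3/4$, all $G$ stages end by rule 1 or rule 2. An honest stage cannot be aborted, so each stage is completed with probability at least $1/4$. Condition on the view just before a stage is completed; this view determines that rule 1 applies. Each of $y_1,\dots,y_L$ has mass at least $\tau$ and gap at least $\Delta$, and decoys have an additional gap $\Delta'$. We have $W'_i\le W_i$ and $1/16\le\tau\le W_i\le T$. By Lemma~\ref{lem:post} and the inequality of arithmetic and geometric means, the conditional expected mass of the decoys is at least
\[
\sum_{i=0}^{L-1}\lambda_iW_{i+1}\ge\frac\tau{2L}\sum_{i=0}^{L-1}\frac{W_{i+1}}{W_i}\ge\frac\tau2\Bigl(\frac{W_L}{W_0}\Bigr)^{1/L}\ge\frac\tau2(16T)^{-1/L}\ge\frac\tau4 .
\]
The indices $1,\dots,L$ of different stages refer to disjoint levels. So the expected contribution of $x$ is at least
\[
\frac G4\Bigl(L\tau\Delta+\frac{\tau\Delta'}4\Bigr)=\Omega\Bigl(\beta km\Delta+\frac{\beta k\sqrt m}L\Bigr)=\Omega\Bigl(\beta R(N)+\frac{\beta\sqrt{NB(N)}}L\Bigr).
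\]
Every context falls into one of the two cases, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Apply Theorem~\ref{thm:low} with $R(n)=\sqrt n$, $B(n)=n$ and $N=\lceil(T/\beta)^{2/3}\rceil$. This gives the lower bound. Here $m=1$, so the signals are deterministic.

Now suppose we have an online oracle. In round $t$, let $\widehat y(a)$ be a most likely signal under $\Mh_t(x_t,a)$. Call $a$ \emph{mispredicted} if $\widehat y(a)$ is not its true signal. At such an action, $\Hel\ge1-2^{-1/2}>1/4$. Start at $z_0$ and follow $\widehat y$ as long as it names an action of the next level.

If the walk reaches level $k$ and predicts $\top$ there, play its last action. This action is either optimal or mispredicted.

Otherwise, play a uniformly random action of the walk. Let $\nu$ be the number of mispredicted actions on the walk. Then $\nu\ge1$, because the last action of its initial segment along the true chain is mispredicted. Every off-chain action of the walk is also mispredicted, except possibly the last action. So the gaps along the walk sum to at most $(k+1)\Delta+(\nu+1)\Delta'\le((k+1)\Delta+1)\nu$.

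In both cases the expected gap is at most $(k+1)\Delta+1$ times the probability of playing a mispredicted action. The expected regret is thus at most $4((k+1)\Delta+1)\beta=O(\beta\sqrt N)=O(\beta^{2/3}T^{1/3})$.
\end{proof}

\end{document}
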